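\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nolistsep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\mis}{\mathrm{mis}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{The threshold and error exponent of model-free clustering\\ for subgaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixon, Villar and Ward asked how far apart the centers of $k$ unknown $\sigma$-subgaussian distributions must be in order to be approximated from unlabeled samples.
We show that for finding most of the centers, or most of the labels, there is a sharp threshold at separation $2\sigma\sqrt{\log k}$ whenever the dimension is much larger than $\log k$.
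Below the threshold, every method fails on almost all of the data, regardless of sample size.
Above it, we determine the exact power of $k$ at which the optimal error decays.
The exponent is the classical one for decoding $k$ known orthogonal signals in Gaussian noise.
The main tool is the transport form of the Blaschke--Santal\'o inequality.
\end{abstract}

\section{Introduction}

Suppose data are produced as follows:
There are $k$ unknown distributions $\mathcal D_1,\ldots,\mathcal D_k$ over $\R^m$, with centers (means) $\gamma_1,\ldots,\gamma_k$ and unknown weights $w_1,\ldots,w_k$.
Each is \textbf{$\sigma$-subgaussian}, meaning
\[
\mathop{\E}_{x\sim\mathcal D_t}e^{\langle u,x-\gamma_t\rangle}\leq e^{\sigma^2\|u\|^2/2}\qquad\forall u\in\R^m.
\]
Independently for each $i\in[N]$, a hidden label $t_i$ is drawn according to the weights, and we observe a point $x_i\sim\mathcal D_{t_i}$.
We are promised that the centers have pairwise distance at least $\Delta$, and nothing more.
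What is the smallest $\Delta/\sigma$ at which the centers and labels can be approximated, and how good can the approximation be?

Mixon, Villar and Ward~\cite{MVW} posed this question for the centers, and addressed it by rounding the Peng--Wei semidefinite relaxation of $k$-means.
Their algorithm is \emph{model-free}, in that it uses no parametric description of the components.
For balanced mixtures of favorable shape, they prove mean squared error $O(k^2\sigma^2)$ once $\Delta\gtrsim k\sigma$.
They point out two drawbacks of this guarantee: it deteriorates with $k$, and the error persists as $N\to\infty$.
Assuming their Voronoi Means Conjecture, they show that exact $k$-means has both drawbacks as well, at the scale $\sigma\sqrt{\log k}$.
This does not say what other model-free methods might achieve.

Later work on this question is mostly of two kinds:
\begin{itemize}
\item[(a)] exponentially small error, at a separation polynomial in $k$, or
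\item[(b)] a separation of the right order in $k$, or nearly so, with unspecified constants.
\end{itemize}

Among results of the first kind, Fei and Chen~\cite{FC} and Giraud and Verzelen~\cite{GV} reduced the separation needed by semidefinite programming to order $\sigma\sqrt k$.
The sharp misclassification rate $\exp(-(1+o(1))\Delta^2/8\sigma^2)$ is known for Lloyd's algorithm~\cite{LZ} and, for Gaussians, for the Peng--Wei relaxation~\cite{CY}, but only when $\Delta^2/\sigma^2\gg k$.

As for the second kind, $\sigma\sqrt{\log k}$ is the order of separation at which spherical Gaussians can be learned from polynomially many samples~\cite{RV}, and at which exact $k$-means clusters large Gaussian samples~\cite{EGV}.
Efficient algorithms approach this order under assumptions on the components~\cite{HL,KSS,LL}.
For general balanced subgaussian mixtures, the resilience method of Steinhardt, Charikar and Valiant~\cite{SCV} locates the centers to within $O(\sigma\sqrt{\log k})$.

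Finding the constant is not routine, even when the $\mathcal D_t$'s are known.
Write
\[
\Delta=\delta\sigma\sqrt{\log k}.
\]
The union bound shows that the nearest-center rule errs with probability at most $k^{1-\delta^2/8}$, which is vacuous for $\delta\leq\sqrt8$.
No improvement is possible one component at a time.
Indeed, if one center is at the origin and the others are at $\Delta e_1,\ldots,\Delta e_{k-1}$ with $\delta<\sqrt8$, then most Gaussian samples from the first component are closer to a wrong center.
Moreover, the general theorems comparing subgaussian and Gaussian processes lose a constant factor.

In this paper, we obtain the sharp answer by a global argument.
The optimal procedure is simple to describe.
Call a partition \emph{plausible} if its parts are well separated and no large subset of a part has its centroid farther out than subgaussian tails permit; see~\eqref{eq.plausible} for the definition, which is a form of resilience~\cite{SCV}.

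\begin{center}
\fbox{\parbox{0.8\textwidth}{
\textbf{Plausible-partition procedure.}\\
Given $x_1,\ldots,x_N$ along with $k$, $\sigma$ and $\Delta$:
\begin{itemize}
\item[(i)] Find any plausible labeling $[N]\to[k]$. If there is none, label arbitrarily.
\item[(ii)] Report this labeling and the centroids $v_1,\ldots,v_k$ of its parts. (An empty part receives an arbitrary centroid.)
\end{itemize}}}
\end{center}

\textbf{Our contribution.}
We construct mixtures that defeat every method when $\delta<2$, and we show that the above procedure succeeds on every mixture when $\delta>2$.
For each $\delta>2$, we give lower and upper bounds with the same error exponent.
In particular, both drawbacks identified in~\cite{MVW} are shared, unconditionally, by all methods that must handle arbitrary subgaussian components.
As far as we know, neither the threshold nor the exponent was previously known for this class.

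\textbf{Organization of this paper.}
Section~\ref{sec.summary} states the results and proves the inequality on which they rest.
Section~\ref{sec.compare} shows that plausible labelings are nearly unique.
We deduce the upper bounds in Section~\ref{sec.upper}, and we construct the matching examples in Section~\ref{sec.lower}.

\section{Summary of results}\label{sec.summary}

We have two main results.
The first determines the best possible performance of a model-free method.
The second bounds how much separated subgaussian distributions can overlap.
Throughout, $\|\cdot\|$ is the Euclidean norm, $L:=\log k$ is the natural logarithm, $\delta$ is fixed, and $k\to\infty$.
Implied constants may depend on fixed parameters such as $\delta$, but never on $m$ or $N$.

\subsection{Fundamental limits of model-free clustering}

We score estimated labels $\hat t_1,\ldots,\hat t_N\in[k]$ and estimated centers $v_1,\ldots,v_k$ by
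\[
\mis:=\min_{\pi}\frac1N\#\{i:\hat t_i\neq\pi(t_i)\},
\qquad
\err:=\sum_{t=1}^kw_t\min\Big\{\Delta,~\min_{s\in[k]}\|v_s-\gamma_t\|\Big\},
\]
where $\pi$ ranges over permutations of $[k]$.
(The cap at $\Delta$ allows us to make no assumption on the weights.)
Let $\mis^*$ and $\err^*$ denote the minimax values, that is, the infimum over estimators of the supremum of the expected score over all mixtures described in the introduction.
Define
\[
E(\delta):=\begin{cases}(\delta/2-1)^2&\text{if }2\leq\delta\leq4,\\ \delta^2/8-1&\text{if }\delta\geq4.\end{cases}
\]

\begin{theorem}\label{thm.main}
Let $\Delta=\delta\sigma\sqrt{\log k}$, and suppose $m/\log k\to\infty$ and $N\geq mk^{\delta^2+3}$.
\begin{itemize}
\item[(i)] If $0<\delta<2$, then $\mis^*\to1$ and $\err^*\geq(\frac12-o(1))\Delta$.
\item[(ii)] If $\delta>2$, then $\mis^*=k^{-E(\delta)+o(1)}$ and $\err^*=\sigma k^{-E(\delta)+o(1)}$.
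\end{itemize}
The upper bounds are attained by the plausible-partition procedure and hold for every $m$.
The lower bounds hold even if the weights are known to be equal.
\end{theorem}

See Sections~\ref{sec.upper} and~\ref{sec.lower} for the proof.
Note that $N$ may be arbitrarily large, so the error in (ii) is a floor that no amount of data removes.
The reason is that one distribution can have several valid decompositions into components.
(A simple obstruction of this sort for bounded-covariance mixtures appears in~\cite{DKLP}.)

The conventions of~\cite{MVW} differ from ours in two ways.
First, their $\sigma^2$ is the largest eigenvalue of the component covariances.
To make the two meanings of $\sigma$ coincide in our examples, build them in $\R^{m-1}$ and append an independent $\mathcal N(0,\sigma^2)$ coordinate.
Second, their cluster sizes $n_t$ are unknown constants rather than multinomial.
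Our upper bounds hold with the same proof for fixed sizes, with $w_t=n_t/N$.

\begin{theorem}\label{thm.bayes}
Fix $\delta>2$.
In any dimension, every mixture of $k$ $\sigma$-subgaussian distributions whose centers have pairwise distance at least $\delta\sigma\sqrt{\log k}$ has Bayes classification error at most $k^{-E(\delta)+o(1)}$, uniformly over such mixtures.
\end{theorem}

See Section~\ref{sec.compare} for the proof.
For equally weighted spherical Gaussians at the vertices of a regular simplex of side $\Delta$, the Bayes error is $k^{-E(\delta)+o(1)}$; this is the reliability function of orthogonal signaling~\cite[Section~8.2]{Gallager}.
In words, no other arrangement of centers and no other subgaussian noise has a worse exponent than this textbook example.
By Theorem~\ref{thm.main}, the worst-case exponent stays the same when the centers and the noise are unknown.

\subsection{Why the threshold is $2$}

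The upper bound has three steps.

\textbf{Step 1: One estimate for two centers.}
Given two labelings of the same data, we seek a single function of a noisy data point that is close to its center under both labelings.
Write $\mathcal N$ for the standard Gaussian law on $\R^m$, $W_2$ for quadratic Wasserstein distance, $\KL$ for relative entropy, and $H$ and $I$ for entropy and mutual information.
We use two published results.
\begin{itemize}
\item
\emph{Brenier's theorem}~\cite[Theorem~2.12]{Villani}.
Let $\mu$ and $\nu$ be laws with finite second moments, where $\mu$ has a density.
Then the gradient of some convex function pushes $\mu$ to $\nu$, and any such gradient is an optimal transport map for $W_2$.
\item
\emph{Fathi's inequality}~\cite[Theorem~1.1]{Fathi}, which is equivalent to the functional Blaschke--Santal\'o inequality.
If $\mu$ has mean zero, then for every law $\nu$,
\begin{equation}\label{eq.fathi}
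W_2(\mu,\nu)^2\leq2\KL(\mu\|\mathcal N)+2\KL(\nu\|\mathcal N).
\end{equation}
\end{itemize}

\begin{lemma}\label{lem.core}
Let $A_1,A_2$ be finitely valued random variables, let $X\in\R^m$ be a function of $(A_1,A_2)$, and put $U_i:=\E[X|A_i]$.
Let $Y:=X+\tau G$, where $\tau>0$ and $G\sim\mathcal N$ is independent of $(A_1,A_2)$.
Then there is a map $\psi\colon\R^m\to\R^m$ such that
\begin{equation}\label{eq.core}
\sum_{i=1}^2\E\|U_i-\psi(Y)\|^2\leq4\tau^2I(A_1;A_2)+\sum_{i=1}^2\E\|X-U_i\|^2.
\end{equation}
\end{lemma}

\begin{proof}
By scaling, take $\tau=1$.
Choose a convex $\varphi$ with $\nabla\varphi(Y)\sim\mathcal N$, and put $\psi(y):=y-\nabla\varphi(y)$.
Condition on $A_1=a$, so that $U_1$ is a constant $u_a$, and let $\mu_a$ and $\nu_a$ be the conditional laws of $Y-u_a$ and $\nabla\varphi(Y)$.
Then $\mu_a$ has mean zero and a density, and the gradient of the convex function $\varphi(\cdot+u_a)$ pushes it to $\nu_a$.
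This transport is optimal, and so \eqref{eq.fathi} gives
\[
\E\big[\|U_1-\psi(Y)\|^2\,\big|\,A_1=a\big]=W_2(\mu_a,\nu_a)^2\leq2\KL(\mu_a\|\mathcal N)+2\KL(\nu_a\|\mathcal N).
\]
Now average over $a$.
Since the $\nu_a$'s average to $\mathcal N$, we have
\[
\E\KL(\nu_{A_1}\|\mathcal N)=I(A_1;\nabla\varphi(Y))\leq I(A_1;Y).
\]
Given both labels, $Y-U_1$ is a standard Gaussian shifted by $X-U_1$, and so the chain rule gives
\[
\tfrac12\E\|X-U_1\|^2=I(A_2;Y|A_1)+\E\KL(\mu_{A_1}\|\mathcal N).
\]
Combining these,
\[
\E\|U_1-\psi(Y)\|^2\leq\E\|X-U_1\|^2+2I(A_1;Y)-2I(A_2;Y|A_1).
\]
The map $\psi$ depends only on the law of $Y$, so the same bound holds with the indices exchanged.
Add the two bounds, and use
\[
I(A_1;Y)-I(A_1;Y|A_2)=I(A_1;A_2)-I(A_1;A_2|Y)\leq I(A_1;A_2),
\]
along with the same inequality with the indices exchanged.
\end{proof}

\textbf{Step 2: Comparing labelings.}
Put $K:=\delta^2+2$.
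Let $X$ be an integrable random vector, and let $A$ be a $[k]$-valued random variable on the same probability space.
We say $A$ is a \textbf{plausible labeling} of $X$ if there are \textbf{anchors} $\gamma_1,\ldots,\gamma_k$ of pairwise distance at least $\Delta$ such that
\begin{equation}\label{eq.plausible}
\big\|\E[X|T]-\gamma_a\big\|\leq\sigma\bigg(\sqrt{2\log\frac{\PP(A=a)}{\PP(T)}}+3\bigg)
\end{equation}
for every $a\in[k]$ and every event $T\subseteq\{A=a\}$ with $\PP(T)\geq k^{-K}$.
For a data set, the probability space is $[N]$ with the uniform measure, and $X(i)=x_i$.

\begin{theorem}\label{thm.compare}
Fix $\delta>2$ and $0<\theta<E(\delta)$.
For all $k\geq k_0(\delta,\theta)$, any two plausible labelings $A_1,A_2$ of the same random vector satisfy $\PP(A_2\neq\pi(A_1))\leq5k^{-\theta}$ for some permutation $\pi$.
\end{theorem}

See Section~\ref{sec.compare} for the proof.
Informally, the constant $2$ arises as follows.
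Suppose each labeling scatters the parts of the other, and replace $X$ by $\E[X|A_1,A_2]$.
By \eqref{eq.plausible}, $\E\|X-U_1\|^2$ is at most about $2\sigma^2H(A_2|A_1)$, and likewise for $U_2$.
With $\tau\approx\sigma$, the right-hand side of \eqref{eq.core} is then at most about
\[
2\sigma^2\big(H(A_1)+H(A_2)\big)\leq4\sigma^2\log k.
\]
On the other hand, noise of this size prevents $Y$ from narrowing either label down to a short list.
A ball of radius less than $\Delta/\sqrt2$ contains few anchors, so $\psi(Y)$ must be about $\Delta/\sqrt2$ or more from both correct anchors.
The left-hand side of \eqref{eq.core} is therefore at least about $\Delta^2$, which forces $\delta\leq2$.

\textbf{Step 3: Sampling.}
The true labeling is plausible with high probability, and so Theorem~\ref{thm.compare} applies to it and the output of our procedure.

\subsection{What is not settled}

Our procedure is an exhaustive search.
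We do not know whether the threshold $\delta=2$ is attained over all subgaussian mixtures by an efficient algorithm, or by exact $k$-means.
Both of our scores are averages, so the upper bounds do not control the worst individual center.
We also do not treat $\delta=2$, and we have not tried to minimize the sample size.

\section{Proofs of Theorems~\ref{thm.bayes} and~\ref{thm.compare}}\label{sec.compare}

Let $A_1,A_2$ be plausible labelings of $X$ with anchors $\{\gamma^1_a\}$ and $\{\gamma^2_b\}$, and put $\Gamma_i:=\gamma^i_{A_i}$.
We call $\{A_1=a\}$ a \emph{row}, $\{A_2=b\}$ a \emph{column}, and their intersection a \emph{cell}.
We will only apply \eqref{eq.plausible} to unions of cells, so we may replace $X$ by $\E[X|A_1,A_2]$.

In this section, lengths are measured in units of $\sigma\sqrt{2L}$.
The anchors of each labeling are then $\delta/\sqrt2$-separated, and the right-hand side of \eqref{eq.plausible} becomes $\sqrt{\log_k(\PP(A=a)/\PP(T))}+o(1)$.

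A cell is \emph{visible} if its probability is at least $k^{-K}$.
The other cells have total probability at most $k^{-\delta^2}$.
On a visible cell, define
\[
\ell_1:=\log_k\frac{\PP(\text{its row})}{\PP(\text{the cell})},
\qquad
\ell_2:=\log_k\frac{\PP(\text{its column})}{\PP(\text{the cell})}.
\]
These numbers lie in $[0,K]$, and on visible cells, \eqref{eq.plausible} gives
\begin{equation}\label{eq.cell}
\|X-\Gamma_i\|\leq\sqrt{\ell_i}+o(1),
\qquad
\|\Gamma_1-\Gamma_2\|\leq\sqrt{\ell_1}+\sqrt{\ell_2}+o(1).
\end{equation}

We also need Rankin's bound~\cite{Rankin}.
If $n$ anchors $z_1,\ldots,z_n$ of one labeling lie in a ball of radius $\rho<\delta/2$, then $n(n-1)\delta^2/2\leq\sum_{i,j}\|z_i-z_j\|^2\leq2n^2\rho^2$, and so
\begin{equation}\label{eq.rankin}
n\leq M_\rho:=(1-4\rho^2/\delta^2)^{-1}.
\end{equation}

For a union of cells $F$, let $\PP_F$ and $\E_F$ denote conditioning on $F$.
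We begin with an energy-increment argument, as in the proof of Szemer\'edi's regularity lemma.

\begin{lemma}\label{lem.regular}
Every nonempty union $F_0$ of visible cells contains a union of cells $F$ with $\PP(F)\geq k^{-o(1)}\PP(F_0)$ such that for $i=1,2$, the function $\ell_i$ varies by $o(1)$ on $F$, and $\|X-\E_F[X|A_i]\|$ has variance $o(1)$ under $\PP_F$.
\end{lemma}

\begin{proof}
Work under $\PP_{F_0}$, and put $\epsilon:=L^{-1/2}$ and $J:=\lceil\sqrt L\rceil$.
Let $\mathcal P_0$ partition $F_0$ according to the values of $\lfloor\ell_i/\epsilon\rfloor$ for $i=1,2$.
Given $\mathcal P_j$, put $U_{i,j}:=\E[X|A_i,\mathcal P_j]$, and obtain $\mathcal P_{j+1}$ by splitting each part according to the values of $\lfloor\|X-U_{i,j}\|/\epsilon\rfloor$ for $i=1,2$.
By \eqref{eq.cell}, both $X$ and $U_{i,j}$ lie within $O(1)$ of $\Gamma_i$.
Each step therefore multiplies the number of parts by $O(L)$, and so $|\mathcal P_J|\leq O(L)^{J+1}=k^{o(1)}$.

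Put $Z_j:=\sum_i\|U_{i,j+1}-U_{i,j}\|^2$.
Martingale increments are orthogonal, so $\sum_{j<J}\E Z_j=O(1)$, and some $j<J$ has $\E Z_j=o(1)$.
By Markov's inequality, the parts $F\in\mathcal P_{j+1}$ with $\E_FZ_j\leq2\E Z_j$ carry at least half of the probability.
Let $F$ be the heaviest of them.
On $F$, we have $\E_F[X|A_i]=U_{i,j+1}$, which is within $o(1)$ of $U_{i,j}$ in mean square.
Since $\|X-U_{i,j}\|$ and $\ell_i$ vary by at most $\epsilon$ on $F$, the result follows.
\end{proof}

Our proofs will be by contradiction, and they lead to the following situation for some $\theta\geq0$:
\begin{itemize}
\item[($*$)]
Along a sequence of instances with $k\to\infty$, there are nonempty unions $F_0$ of visible cells and numbers $W$ with $\PP(F_0)\geq k^{-\theta}W/2$, such that the rows meeting $F_0$ have total probability at most $W$, and so do the columns meeting $F_0$.
\end{itemize}
In this situation, take $F$ from Lemma~\ref{lem.regular} and put $U_i:=\E_F[X|A_i]$.
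Passing to a subsequence, we may assume there are constants $\lambda_i,R_i,D_i$ such that
\[
\ell_i\to\lambda_i\text{ uniformly on }F,
\qquad
\E_F\|X-U_i\|^2\to R_i,
\qquad
\E_F\|U_i-\Gamma_i\|^2\to D_i.
\]
By Lemma~\ref{lem.regular}, we also have $\|X-U_i\|^2\to R_i$ in $\PP_F$-probability.
Put $h_i:=\lambda_i-\theta$.

\begin{lemma}\label{lem.limits}
In the situation $(*)$, the following hold:
\begin{itemize}
\item[(i)] $h_i\leq1$, $D_i\leq\theta$ and $R_i+D_i\leq\lambda_i$ for $i=1,2$.
\item[(ii)] If $h_1>0$ or $h_2>0$, then $\delta/2\leq\sqrt{\lambda_1}+\sqrt{\lambda_2}$.
\item[(iii)] If $h_1,h_2>0$, then for every $s\geq\max\{R_1/h_1,R_2/h_2\}$,
\begin{equation}\label{eq.master}
\sum_{i=1}^2\Big(\frac\delta2-\sqrt{D_i}\Big)_+^2\leq2s\big(1-\max\{h_1,h_2\}\big)+R_1+R_2.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Each assertion below has a counterpart with the indices exchanged, which is proved in the same way.
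Put $f_a:=\PP(F|A_1=a)$.
Then
\[
\E_F\frac1{f_{A_1}}=\sum_{a:f_a>0}\frac{\PP(A_1=a)}{\PP(F)}\leq\frac W{\PP(F)}\leq k^{\theta+o(1)}.
\]
For the rest of the proof, we work under $\PP_F$.
By the inequalities of Jensen and Markov, the bound $\log_k(1/f_{A_1})\leq\theta+o(1)$ holds both in expectation and with probability $1-o(1)$.
On cells of $F$, the conditional probability $q(b|a):=\PP_F(A_2=b|A_1=a)$ equals $k^{-\ell_1}/f_a$.
Therefore,
\begin{equation}\label{eq.spread}
H(A_2|A_1)\geq(h_1-o(1))L,
\qquad
q(A_2|A_1)\leq k^{-h_1+o(1)}\text{ with probability }1-o(1).
\end{equation}
Since $H(A_2)\leq L$, it follows that $h_1\leq1$ and
\begin{equation}\label{eq.info}
I(A_1;A_2)\leq(1-h_1+o(1))L.
\end{equation}
Next, \eqref{eq.plausible} with $T=F\cap\{A_1=a\}$ gives $\|U_1-\Gamma_1\|\leq\sqrt{\log_k(1/f_{A_1})}+o(1)$, and so $D_1\leq\theta$.
Also,
\[
\E_F\|X-U_1\|^2+\E_F\|U_1-\Gamma_1\|^2=\E_F\|X-\Gamma_1\|^2\leq\lambda_1+o(1)
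\]
by \eqref{eq.cell}.
This proves (i).

For (ii), suppose $h_1>0$ and fix $\rho<\delta/2$.
Given $A_1$, at most $M_\rho$ labels $b$ satisfy $\|\gamma_b^2-\Gamma_1\|\leq\rho$.
By \eqref{eq.spread}, $A_2$ is one of them with probability $o(1)$.
Then \eqref{eq.cell} gives $\rho\leq\sqrt{\lambda_1}+\sqrt{\lambda_2}$, and we let $\rho\to\delta/2$.

For (iii), we may assume by continuity that $s>\max_iR_i/h_i$.
Apply Lemma~\ref{lem.core} with $\tau^2=s/(2L)$.
By \eqref{eq.info}, the right-hand side of \eqref{eq.core} is at most the right-hand side of \eqref{eq.master} plus $o(1)$.
To estimate the left-hand side, let $\phi$ denote the density of $\tau G$.
Then
\[
\log_k\frac{\phi(Y-X)}{\phi(Y-U_1)}=\frac{\|X-U_1\|^2}s+\sqrt{\frac2{sL}}\,\langle G,X-U_1\rangle
\]
converges in probability to $R_1/s<h_1$.
Combining with \eqref{eq.spread}, there is a constant $c>0$ such that the event
\[
\mathcal E:=\big\{q(A_2|A_1)\,\phi(Y-X)\leq k^{-c}\phi(Y-U_1)\big\}
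\]
has probability $1-o(1)$.

We now use the standard change-of-measure bound for list decoding.
Fix $\rho<\delta/2$, and consider the list $\mathcal L(y):=\{b:\|\gamma_b^2-\psi(y)\|\leq\rho\}$, which has at most $M_\rho$ members by \eqref{eq.rankin}.
Writing $x_{ab}$ and $u_a$ for the values of $X$ and $U_1$, we have
\begin{align*}
\PP_F\big(\mathcal E\text{ and }A_2\in\mathcal L(Y)\,\big|\,A_1=a\big)
&=\int\sum_{b\in\mathcal L(y)}q(b|a)\,\phi(y-x_{ab})\,1_{\mathcal E}\,dy\\
&\leq M_\rho k^{-c}\int\phi(y-u_a)\,dy=M_\rho k^{-c}.
\end{align*}
Thus $\|\Gamma_2-\psi(Y)\|>\rho$ with probability $1-o(1)$.
Since $\rho<\delta/2$ was arbitrary, Minkowski's inequality gives
\[
\liminf\big(\E_F\|U_2-\psi(Y)\|^2\big)^{1/2}\geq\delta/2-\sqrt{D_2}.
\]
Substituting this and its counterpart into \eqref{eq.core} proves \eqref{eq.master}.
\end{proof}

The exponent $E(\delta)$ comes from the following lemma:

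\begin{lemma}\label{lem.long}
Fix $\delta>2$ and $0<\theta<E(\delta)$.
For every sufficiently small $\eta>0$ and all large $k$,
\[
\PP\big(\|\Gamma_1-\Gamma_2\|\geq\delta/\sqrt2-\eta\big)\leq k^{-\theta}.
\]
\end{lemma}

\begin{proof}
Suppose the bound fails along a sequence with $k\to\infty$, and let $F_0$ consist of the visible cells in this event.
Since $\theta<\delta^2$, we are in the situation $(*)$ with $W=1$.
By \eqref{eq.cell}, we have $\lambda_1+\lambda_2\geq\frac12(\delta/\sqrt2-\eta)^2$, and so
\[
S:=h_1+h_2\geq\delta^2/4-2\theta-\delta\eta.
\]
If $\delta\geq4$, then $\theta<\delta^2/8-1$, and so $S>2$ when $\eta$ is small.
This contradicts $h_i\leq1$.

Now suppose $\delta<4$, and put $y:=\sqrt\theta$, so that $0<y<\delta/2-1<1$.
Then
\[
\delta^2/4-2\theta>(1+y)^2-2y^2>1+y,
\]
and so $S\geq1+y$ when $\eta$ is small.
Since $h_i\leq1$, both $h_i$'s are positive.
Say $h_1\leq h_2$.
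Then $h_1\leq S/2$, which gives
\[
\frac{1-h_2}{h_1}=1-\frac{S-1}{h_1}\leq\frac2S-1\leq\frac{1-y}{1+y}.
\]
Put $x_i:=\theta-D_i\geq0$ and $x:=x_1+x_2$.
By Lemma~\ref{lem.limits}(i), $R_i\leq h_i+x_i$, so we may take $s=1+x/h_1$ in \eqref{eq.master}.
The right-hand side of \eqref{eq.master} is then at most
\[
2\Big(1+\frac x{h_1}\Big)(1-h_2)+h_1+h_2+x
\leq2+x\Big(1+2\cdot\frac{1-y}{1+y}\Big)
\leq2+\frac xy,
\]
where the last step follows from $(1-y)^2\geq0$.
On the other hand, $\sqrt{D_i}=\sqrt{y^2-x_i}\leq y-x_i/(2y)$ and $\delta/2>1+y$.
The left-hand side of \eqref{eq.master} is therefore strictly greater than
\[
\sum_{i=1}^2\Big(1+\frac{x_i}{2y}\Big)^2\geq2+\frac xy,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.bayes}]
Draw a label $A_1$ and a point $X$ from the mixture.
Then draw $A_2$ from the posterior distribution of the label given $X$, conditionally independently of $A_1$.
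For any event $T\subseteq\{A_1=a\}$ of positive probability and any $u$, Jensen's inequality gives (in the original units)
\[
e^{\langle u,\E[X|T]-\gamma_a\rangle}\leq e^{\sigma^2\|u\|^2/2}\,\PP(A_1=a)/\PP(T).
\]
Optimizing over $u$ shows that $A_1$ is plausible, with the true centers as anchors.
The same holds for $A_2$, since $(A_2,X)$ has the same law as $(A_1,X)$.
Lemma~\ref{lem.long} now gives $\PP(A_2\neq A_1)\leq k^{-\theta}$ for every $0<\theta<E(\delta)$ and all large $k$.
The Bayes classifier does at least as well as the randomized classifier $A_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.compare}]
Take $\eta<\delta/4$ as in Lemma~\ref{lem.long}, and match row $a$ with column $b$ whenever $\|\gamma_a^1-\gamma_b^2\|\leq\eta$.
By the separation of anchors, this is a partial matching, and we extend it to a permutation $\pi$.
Every cell with $b\neq\pi(a)$ is of one of two types.
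In the first type, its row or column is matched to something else.
Then $\|\gamma_a^1-\gamma_b^2\|\geq\delta/\sqrt2-\eta$, so these cells have total probability at most $k^{-\theta}$.
In the second type, its row and column are both unmatched.

Let $W$ be the total probability of the unmatched rows or that of the unmatched columns, whichever is larger.
It suffices to show that $W\leq4k^{-\theta}$ for all large $k$.
Suppose this fails along a sequence, and let $F_0$ consist of all visible cells whose row and column are both unmatched.
Then
\[
\PP(F_0)\geq W-k^{-\theta}-k^{-\delta^2}\geq W/2,
\]
so we are in the situation $(*)$ with $0$ in place of $\theta$.
By Lemma~\ref{lem.limits}(i), $D_i=0$ and $R_i\leq h_i=\lambda_i\leq1$.
Also, $\|\Gamma_1-\Gamma_2\|>\eta$ on $F_0$, and so \eqref{eq.cell} shows that at least one $h_i$ is positive.

If exactly one is positive, then Lemma~\ref{lem.limits}(ii) gives $\delta/2\leq1$.
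If both are positive, then \eqref{eq.master} with $s=1$ gives
\[
\delta^2/2\leq2\big(1-\max\{h_1,h_2\}\big)+h_1+h_2\leq2.
\]
Both cases contradict $\delta>2$.
\end{proof}

\section{Proof of the upper bounds in Theorem~\ref{thm.main}}\label{sec.upper}

We return to the original units and take $\sigma=1$.
Put $j_0:=\lceil Nk^{-K}\rceil$, and note that $j_0\geq mk$.
Let $S_a:=\{i:t_i=a\}$ have size $n_a$ and centroid $c_a$.

\begin{lemma}\label{lem.sample}
The true labeling is plausible with probability at least $1-2ke^{-k}$.
\end{lemma}

\begin{proof}
A mean-zero $1$-subgaussian vector in $\R^m$ has norm at most $\sqrt m+\sqrt{2t}$ with probability at least $1-e^{-t}$~\cite{HKZ}.
Condition on the labels.
If $T\subseteq S_a$ has size $j\geq j_0$ and centroid $c_T$, then $\sqrt j(c_T-\gamma_a)$ is such a vector.
Take $t=j\log(e^2n_a/j)$, and apply a union bound over the at most $(en_a/j)^j$ choices of $T$.
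Except with probability $e^{-j}$, all of them satisfy
\[
\|c_T-\gamma_a\|\leq\sqrt{m/j}+\sqrt{2\log(n_a/j)+4}\leq\sqrt{2\log(n_a/j)}+3.
\]
Now sum the failure probabilities over $a$ and $j\geq j_0$.
\end{proof}

Both scores are bounded, so the exceptional event in Lemma~\ref{lem.sample} is negligible.
Off this event, the procedure returns a plausible labeling, say with parts $S_b'$.
Fix $0<\theta<E(\delta)$.
Theorem~\ref{thm.compare} gives $\mis\leq5k^{-\theta}$, and after relabeling, we may assume that its permutation is the identity.

Next, we consider the centers.
Put $T_a:=S_a\cap S_a'$, and call $a$ \emph{good} if $|T_a|\geq j_0$.
At most $5k^{-\theta}N+kj_0\leq6k^{-\theta}N$ indices lie outside of the good $T_a$'s.
Fix a good $a$, let $z$ be the centroid of $T_a$, and pick $T\subseteq T_a$ of size $j_0$.
By \eqref{eq.plausible}, every subset of $S_a$ of size at least $j_0$ has its centroid within $O(\sqrt L)$ of $z$.
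Since
\[
n_a(c_a-z)=\sum_{i\in(S_a\setminus T_a)\cup T}(x_i-z)-\sum_{i\in T}(x_i-z),
\]
we get $n_a\|c_a-z\|\lesssim\sqrt L\,(|S_a\setminus T_a|+j_0)$.
The same argument applies to $S_a'$, and so
\[
|T_a|\,\|c_a-v_a\|\lesssim\sqrt L\,\big(|S_a\setminus T_a|+|S_a'\setminus T_a|+j_0\big).
\]
Sum over good $a$, and charge $\Delta$ for each index outside of the good $T_a$'s, to obtain
\[
\sum_a\frac{n_a}N\min\{\Delta,\|c_a-v_a\|\}\lesssim\sqrt L\,k^{-\theta}.
\]
It remains to replace $c_a$ with $\gamma_a$ and $n_a/N$ with $w_a$.
Each component has covariance at most the identity, so Cauchy--Schwarz gives
\[
\E\sum_a\frac{n_a}N\|c_a-\gamma_a\|\leq\sqrt{\frac{mk}N}\leq k^{-K/2},
\qquad
\E\sum_a\Big|w_a-\frac{n_a}N\Big|\leq\sqrt{\frac kN}\leq k^{-K/2}.
\]
Since $K/2>\theta$, we conclude that $\E[\err]\lesssim\sqrt L\,k^{-\theta}$.
Letting $\theta\to E(\delta)$ completes the proof.\qed

\section{Proof of the lower bounds in Theorem~\ref{thm.main}}\label{sec.lower}

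Take $\sigma=1$ and put $r:=\sqrt{2L}$.
In each example, we construct a random vector $X$ along with several uniformly distributed labels, each of which decomposes the law of $X$ as an admissible mixture.
The data then have the same law under all of these mixtures.
We use two lemmas, whose proofs are at the end of the section.

\begin{lemma}\label{lem.test}
If a real random variable $Z$ satisfies $\E Z=0$ and $\E e^{Z^2/2}\leq3/2$, then it is $1$-subgaussian.
\end{lemma}

\begin{lemma}\label{lem.project}
Consider $O(k)$ distributions on a Euclidean space, each of them $1$-subgaussian and supported within $R=O(\sqrt L)$ of its center.
If $m/L\to\infty$, then there is a linear map into $\R^m$ under which each distribution remains $1$-subgaussian and all distances between centers are multiplied by $1+o(1)$.
\end{lemma}

We will also use the fact that for two $[k]$-valued labels, the empirical joint distribution of $N$ samples is within $k/\sqrt N$ of the true one in expected $\ell_1$ distance.
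This follows from Cauchy--Schwarz.

\begin{proof}[Proof of Theorem~\ref{thm.main}(i)]
Fix $\beta\in(\delta/2,1)$ and an integer $j\geq2$.
Let $A_1,\ldots,A_j$ be independent and uniform on $[k]$, and put
\[
X:=\beta r\,(e_{A_1},\ldots,e_{A_j})\in(\R^k)^j.
\]
We first check that one block is $1$-subgaussian.
Let $u\in\R^k$ be a unit vector, and let $u'$ be its projection onto the vectors whose entries sum to zero.
The centered block has inner product $Z=\beta ru'_{A_1}$ with $u$.
At most $L^2$ entries of $u'$ exceed $1/L$ in magnitude, and so
\[
\E e^{Z^2/2}\leq e^{1/L}+L^2k^{\beta^2-1}=1+o(1).
\]
Thus Lemma~\ref{lem.test} applies.
By independence of the blocks, the law of $X$ given $A_s=a$ is $1$-subgaussian for every $s$ and $a$.
The centers of these $jk$ laws have pairwise distance at least $2\beta\sqrt{L(1-1/k)}$.
After mapping into $\R^m$ by Lemma~\ref{lem.project}, they still have pairwise distance greater than $\Delta$, so we have $j$ admissible mixtures.

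Each of the $k$ estimated centers is within $\Delta/2$ of at most one of the $jk$ true centers.
The average of $\err$ over the $j$ mixtures is therefore at least $(1-1/j)\Delta/2$.

For the labels, let $C_s\subseteq[N]$ be the set of indices that the estimator labels correctly, under the best permutation, when $A_s$ is the true label.
For $s\neq t$, the labels $A_s$ and $A_t$ are related by a single permutation on $C_s\cap C_t$.
Since $\PP(A_s=\pi(A_t))=1/k$ for every $\pi$, we have
\[
\E|C_s\cap C_t|/N\leq1/k+k/\sqrt N=o(1).
\]
Then $\sum_s|C_s|\leq N+\sum_{s<t}|C_s\cap C_t|$ shows that the average of $\E[\mis]$ over the $j$ mixtures is at least $1-1/j-o(1)$.
Since $j$ was arbitrary, we are done.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm.main}(ii)]
Fix $\theta$ with $E(\delta)<\theta<\delta^2/2$, and put $p:=k^{-\theta}$.
Choose $\alpha,\beta>0$ such that
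\begin{equation}\label{eq.params}
\alpha^2<\theta,\qquad\alpha^2+\beta^2<1+\theta,\qquad\alpha+\beta>\delta/2.
\end{equation}
If $\delta\leq4$, one may take $\beta=1$ and $\alpha\in(\delta/2-1,\sqrt\theta)$.
If $\delta>4$, one may take $\alpha=\beta$ slightly greater than $\delta/4$.
Draw $A_1$ uniformly from $[k]$, and then proceed as follows:
\begin{itemize}
\item With probability $1-p$, put $A_2:=A_1$ and $X:=(\alpha+\beta)r\,e_{A_1}$.
\item With probability $p$, draw $A_2$ uniformly from $[k]\setminus\{A_1\}$ and put $X:=\beta r\,(e_{A_1}+e_{A_2})+e_{A_1}$.
\end{itemize}

Condition on $A_i=a$ for either $i$, and put $\zeta:=X-(\alpha+\beta)re_a$.
Then $\zeta=0$ with probability $1-p$.
Otherwise, $\zeta$ is within distance $1$ of $r(\beta e_b-\alpha e_a)$, where $b$ is uniform on $[k]\setminus\{a\}$.
In particular, $\|\E\zeta\|=o(1)$.
For a unit vector $u$, put $Z:=\langle u,\zeta-\E\zeta\rangle$.
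In the first case, $|Z|=o(1)$.
In the second case, $|Z|\leq r\sqrt{\alpha^2+\beta^2}+O(1)$, and this improves to $|Z|\leq r\alpha+O(1)$ unless $b$ is one of the at most $L^2$ indices with $|u_b|>1/L$.
By \eqref{eq.params},
\[
\E e^{Z^2/2}\leq1+o(1)+pk^{\alpha^2+o(1)}+\frac{pL^2}{k-1}\,k^{\alpha^2+\beta^2+o(1)}=1+o(1).
\]
Lemma~\ref{lem.test} then shows that all $2k$ components are $1$-subgaussian.

The centers $\gamma_a^i:=\E[X|A_i=a]$ of each mixture have pairwise distance $2(\alpha+\beta)\sqrt L+o(1)$.
Moreover,
\[
\gamma_a^1-\gamma_a^2=p\bigg(e_a-\frac1{k-1}\sum_{b\neq a}e_b\bigg).
\]
After mapping into $\R^m$ by Lemma~\ref{lem.project}, we therefore have two admissible mixtures with $\|\gamma_a^1-\gamma_a^2\|=(1+o(1))p$ for every $a$.

The balls of radius $\Delta/3$ about the $\gamma_a^1$'s are disjoint, so at least $k/2$ of them contain at most one estimated center.
For such an $a$, either the same estimate is nearest to both $\gamma_a^1$ and $\gamma_a^2$, or one of these two points is at distance at least $\Delta/3-o(1)$ from every estimate.
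In both cases, their capped distances to the estimates sum to at least $(1-o(1))p$.
The values of $\err$ under the two mixtures therefore sum to at least $(\frac12-o(1))p$.

For the labels, note that $\PP(A_2\neq\pi(A_1))\geq p$ for every $\pi$, since the diagonal cells are the heaviest.
The values of $\E[\mis]$ under the two mixtures therefore sum to at least $p-k/\sqrt N=(1-o(1))p$.
Letting $\theta\to E(\delta)$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.test}]
Put $\Phi(x):=e^x-1-x=\sum_{n\geq2}x^n/n!$.
Comparing Taylor coefficients gives $\Phi(x)\leq2(e^{x/2}-1)^2$ for $x\geq0$.
By Cauchy--Schwarz,
\[
\Phi(tZ)\leq\sqrt{\Phi(t^2)\Phi(Z^2)}\leq2(e^{t^2/2}-1)(e^{Z^2/2}-1).
\]
Taking expectations, $\E e^{tZ}=1+\E\Phi(tZ)\leq e^{t^2/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.project}]
Let $\xi$ be a centered draw from one of the distributions, and let $\nu(u)$ be the least $s\geq0$ for which $\langle u,\xi\rangle$ is $s$-subgaussian.
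By H\"older's inequality, $\nu$ is a seminorm, and by assumption, $\nu(u)\leq\|u\|$.
For a standard Gaussian vector $g$, put
\[
\kappa(g):=\E_\xi\exp\big(\langle g,\xi\rangle^2/(4R^2)\big).
\]
Then $\kappa\geq1$, and $\E\kappa\leq\sqrt2$ by Fubini's theorem.
Jensen's inequality gives
\[
\E_\xi\exp\big(\langle g,\xi\rangle^2/(4R^2\kappa)\big)\leq\kappa^{1/\kappa}\leq e^{1/e}<3/2.
\]
Lemma~\ref{lem.test} now gives $\nu(g)\leq R\sqrt{2\kappa(g)}$, and so $\E\nu(g)\leq2R$.

Let $Q$ be a matrix with $m$ rows and independent standard Gaussian entries.
Gordon's form of Chevet's inequality~\cite{Gordon} states that for any seminorm $\nu\leq\|\cdot\|$,
\[
\E\max_{\|u\|=1}\nu(Q^\top u)\leq\sqrt m+\E\nu(g).
\]
This maximum is a $1$-Lipschitz function of $Q$.
By Gaussian concentration, it exceeds
\[
s:=\sqrt m+2R+2\sqrt L=(1+o(1))\sqrt m
\]
with probability at most $k^{-2}$.
Hence, with probability $1-o(1)$, the images of all $O(k)$ distributions under $Q/s$ are $1$-subgaussian.
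Gaussian concentration also gives, with probability $1-o(1)$, that $\|Qz\|=(\sqrt m+O(\sqrt L))\|z\|$ for each of the $O(k^2)$ differences $z$ between centers.
Some realization of $Q/s$ therefore has both of the desired properties.
\end{proof}

\end{document}
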